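# Multi-model Online Conformal Prediction with Two Model Evaluations per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-model online conformal prediction saves computation by evaluating only $N$ of $M$ candidate models per round. A model that is skipped cannot update its threshold, so the sets it would have produced on its own become unobservable. We determine the resulting cost in prediction set size. The benchmark is the best *standalone* predictor: a model that is evaluated and recalibrated by adaptive conformal inference (ACI) in every round. For every $N\ge2$ we give an algorithm whose empirical miscoverage never exceeds the target. On every time interval $I$, its expected total set size exceeds that of the best standalone predictor for $I$ by $\tilde O(\sqrt{M|I|/N})$, for a fixed target and step size. No distributional assumption is made, and the rate is optimal up to logarithms. With one evaluation per round, the optimal excess over $T$ rounds is instead $\tilde\Theta(M^{1/3}T^{2/3})$. If the constant ACI step is replaced by the scale-free step used in existing multi-model methods, the worst-case excess is linear in $T$ whenever $N\le M/4$.

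## 1 Introduction

Online conformal prediction attains a prescribed coverage rate on arbitrary data by adjusting a threshold after each label (Gibbs & Candès, 2021). The size of the sets depends on the underlying model, and under distribution shift the best model changes over time. Keeping many models calibrated is expensive, since each must process every input. Hajihashemi & Shen (2025) therefore proposed GMOCP, which selects at most $N$ of the $M$ models per round and updates only their calibration parameters.

This raises the question of whether such a method can produce sets as small as those of the best model that was kept calibrated throughout. Bandit theory does not answer it. Evaluating a model reveals its current scores, but its standalone threshold depends on all the rounds in which it was skipped. One missed score can displace that threshold indefinitely, and a small displacement can change the set size completely. The benchmark's loss is thus hidden even in rounds where its model is evaluated.

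We show that the benchmark can nevertheless be matched at a square-root rate, and that two evaluations per round are necessary and sufficient for this.

**Related work:** The regret bounds of Hajihashemi & Shen (2024; 2025) concern the pinball loss, with rate $T^{3/4}$ stated for GMOCP. They do not compare set sizes with the best model. Several methods do address size while evaluating every candidate. The decentralized voting method of Gasparin & Ramdas (2024) is within a factor two of the best size, and has coverage $1-2\alpha$ under a correlation assumption. Hegazy et al. (2025) select small sets with a controlled increase in miscoverage. Lai & Raskutti (2026) bound size regret against a uniformly feasible mixture of experts. Srinivas (2025) shows that the best fixed interval in hindsight cannot be matched in both size and coverage on arbitrary data, which is one reason to use an online benchmark.

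For experts whose losses are revealed when queried, Seldin et al. (2014) obtain regret $\tilde O(\sqrt{MT/N})$, and two queries give low regret on every interval (Lu et al., 2024; Braverman et al., 2026). Daniely & Mansour (2019) obtain interval regret with switching costs under full information. The closest work on hidden states is that of Feige et al. (2014). In their bandit model, which has weaker feedback than ours, competing with general stateful policies forces nearly linear regret.

**Contributions.** The results are as follows.

**I)** We introduce **R**estart-based **M**ulti-model **O**nline **C**onformal **P**rediction (RMOCP). It has no coverage deficit at any time, and it competes in size with every standalone predictor on every interval (Theorems 1 and 2).

**II)** For a fixed target and step size, we determine the minimax size regret up to logarithms. It is $M^{1/3}T^{2/3}$ for $N=1$ and $\sqrt{MT/N}$ for all $N\ge2$ (Theorems 2–4).

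**III)** We show that the choice of threshold update matters. Against the scale-free update used in GMOCP, every valid algorithm with $N\le M/4$ has linear size regret (Theorem 5).

## 2 Preliminaries

Let $\mathcal Y$ be a finite label set and let $\mathrm{Len}(C)=|C|/|\mathcal Y|$. Assume $M,T\ge2$ and $N\le M$. The data $(X_t,Y_t)_{t\le T}$ are arbitrary but fixed in advance. Model $m$ assigns a normalized nonconformity score $s_t^m(y)\in[0,1]$ to each label.

In round $t$, the algorithm *evaluates* at most $N$ models and obtains their score functions. This is its only access to $X_t$. It then outputs any set $C_t\subseteq\mathcal Y$ and observes $Y_t$. Write $err_t=\mathbb I\{Y_t\notin C_t\}$.

Fix a target $\alpha\in(0,1)$, a step size $\gamma>0$ and an initial threshold $\theta_1\in[0,1]$. The standalone predictor of model $m$ is ACI, written in terms of the threshold:

$$C_t^m=\{y:s_t^m(y)\le\theta_t^m\},\qquad \theta^m_{t+1}=\theta^m_t+\gamma\big(\mathbb I\{Y_t\notin C_t^m\}-\alpha\big).\tag{1}$$

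This recursion runs in every round, whatever the algorithm evaluates. The *size regret* on an interval $I\subseteq[T]$ is

$$R(I)=\mathbb E\sum_{t\in I}\mathrm{Len}(C_t)-\min_{m\in[M]}\sum_{t\in I}\mathrm{Len}(C_t^m),$$

where the expectation is over the algorithm's randomness. An algorithm is *valid* if $\mathbb E\sum_{t\le T}err_t\le\alpha T$ on every data sequence. Our lower bounds assume only this weak form of coverage.

## 3 Methodology

RMOCP spends one evaluation on the model it currently deploys and $N-1$ on auditing randomly chosen models. Subsection 3.1 explains how to deploy a model whose threshold is unknown. Subsection 3.2 constructs a loss that audits can estimate, and Subsection 3.3 uses it to select models.

### 3.1 Deploying a Model with an Unknown Threshold

The threshold $\theta_t^m$ lies in the known finite set

$$\mathcal L_t=\big(\theta_1-\gamma\alpha(t-1)+\gamma\mathbb Z\big)\cap[-\gamma,1+\gamma].$$

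The *restart at time $u$* runs (1) from round $u$ with initial threshold $\min\mathcal L_u$. Its sets $C_t^m(u)$, for $t\ge u$, require evaluations of $m$ only on $[u,t]$.

Let $B=\lceil1/\gamma\rceil+2$. Lemma 1 in the appendix shows that

$$C^m_t(u')\subseteq C^m_t(u)\subseteq C^m_t\qquad(u\le u'\le t),\tag{2}$$

$$\Big|\sum_{t\in I}\big(\mathbb I\{Y_t\notin C_t^m(u)\}-\alpha\big)\Big|\le B\qquad\text{for every interval }I\subseteq[u,T].\tag{3}$$

Later restarts therefore give smaller sets at the price of boundedly many additional errors. Algorithm 1 balances the two, using $\lambda=6/\alpha$ and $D=\lceil2B/\alpha\rceil$.

**Algorithm 1: Deploying model $m$ from round $u_0$**

Begin a *segment* at $u_0$. In each round $t\ge u_0$:

1. Set $\omega_t(t)=1$, and compute $c_t(u)=\mathrm{Len}(C_t^m(u))$ for $u\in[u_0,t]$.
2. Draw $U_t\in[u_0,t]$ with probability proportional to $\omega_t(u)e^{-c_t(u)/\lambda}$.
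3. Output $\mathcal Y$ if $t$ is among the first $D$ rounds of the segment. Otherwise output $C_t^m(U_t)$.
4. Observe $Y_t$ and set $x_t(u)=\mathbb I\{Y_t\in C_t^m(u_0)\setminus C_t^m(u)\}$.
5. Set $\omega_{t+1}(u)=\omega_t(u)\exp\big((h_t-c_t(u))/\lambda-x_t(u)\big)$, with $h_t$ chosen to preserve the total weight.
6. If the sum of $x_s(U_s)$ over the current segment has reached $B$, begin a new segment at $t+1$.

Restarts with equal thresholds can be merged, so at most $B+1$ weights are stored. For an interval $I$, define

$$V^m(I)=\sum_{t\in I}\mathrm{Len}\big(C_t^m(\min I)\big),\qquad A=\Big\lceil\frac{18B+6\ln T}{\alpha}\Big\rceil.$$

By (2), $V^m(I)$ is at most the standalone size on $I$. Lemma 2 shows that Algorithm 1 has expected size at most $V^m(I)+A$ on every interval of its operation, however long.

### 3.2 Multilevel Audits

Group the rounds into blocks of length $A$. Let $K\ge1$ be the least integer with $A2^K\ge T$, and build a complete binary tree over $2^K$ consecutive blocks. A node $J$ is an interval of $n_J$ blocks, with children $J'$ and $J''$ if $n_J>1$.

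For a single block, set $Z^m(J)=z^m(J)=V^m(J)/A$. For other nodes, set

$$Z^m(J)=\min\Big\{\frac{V^m(J)}A,\ Z^m(J')+Z^m(J'')+1\Big\},\qquad z^m(J)=Z^m(J)-Z^m(J')-Z^m(J'').$$

Property (2) gives $V^m(J)\ge V^m(J')+V^m(J'')$. Consequently, for all nodes $I$ and $J$,

$$0\le z^m(J)\le1,\qquad \sum_{J\subseteq I}z^m(J)=Z^m(I)\le \frac{V^m(I)}A\le n_I.\tag{4}$$

Computing $z^m(J)$ requires evaluating $m$ throughout $J$. By (4), however, the result is at most one regardless of the length of $J$. Long audits can therefore be rare.

The tree is traversed depth first, from left to right. A visited node $J$ is *marked* with probability $1/n_J$. If it is marked, a uniformly random set $S_J$ of $N-1$ models is evaluated throughout $J$, and the descendants of $J$ are not visited. With $\rho=(N-1)/M$, the estimate at a visited node is

$$\hat z_J^m=\frac{\mathbb I\{J\text{ is marked},\ m\in S_J\}}{\rho}\Big(n_Jz^m(J)+Z^m(J)-z^m(J)\Big).\tag{5}$$

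The term $Z^m(J)-z^m(J)$ accounts for the shorter audits that this one displaces. Estimating a sum of corrections at randomly chosen levels is the idea of unbiased multilevel Monte Carlo (Rhee & Glynn, 2015).

### 3.3 Model Selection

An *expert* is a pair $i=(m,k)\in[M]\times\{0,\dots,K\}$, with learning rate $\eta_i=2^{-k}/(12K)$. At a visited node $J$, it receives the loss

$$\ell_i=\min\Big\{\hat z_J^m,\frac1{4\eta_i}\Big\}+\min\Big\{2,\frac{4\eta_in_J}\rho\Big\}+10K\eta_i.\tag{6}$$

The second term compensates for clipping, and the third pays for changes of model. The weights follow

$$p_i=\frac{\eta_iw_i}{\sum_j\eta_jw_j},\qquad\mu=\sum_ip_i\ell_i,\qquad w_i\leftarrow w_i\big(1+\eta_i(\mu-\ell_i)\big)+T^{-3}.\tag{7}$$

This is the multiple-rate Prod update of Gaillard et al. (2014), with weight sharing in the manner of Herbster & Warmuth (1998). Rate-dependent loss corrections also appear in Chen et al. (2021).

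**Algorithm 2: RMOCP**

Set all $w_i=1$ and draw the *held* expert from $p$. At each visited node $J$, until round $T$:

1. Decide whether $J$ is marked.
2. If it is, draw $S_J$ and play the rounds of $J$ by applying Algorithm 1 to the held expert's model. Start Algorithm 1 afresh if this model was not deployed in the preceding round, and continue it otherwise.
3. Compute (5) and (6), and apply (7). No rounds pass at an unmarked node.
4. Redraw the held expert using a maximal coupling of the old and new distributions $p$.

The algorithm evaluates at most $N$ models per round and never revisits an old input. Its guarantees are proved in Appendices A.1 and A.2.

**Theorem 1.** *For every data sequence and every outcome of its randomization, RMOCP satisfies*

$$\sum_{s\le t}err_s\le\alpha t\quad\text{for all }t\le T,\qquad\quad \sum_{t\in I}err_t\le\alpha|I|+2B\quad\text{for all intervals }I.$$

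**Theorem 2.** *There is an absolute constant $c$ such that, for $N\ge2$, every data sequence and every interval $I\subseteq[T]$, RMOCP satisfies*

$$R(I)\le c\,\ln(MT)\sqrt{\frac MN\cdot\frac{B+\ln T}{\alpha}\cdot|I|}.$$

For fixed $\alpha$ and $\gamma$, summing over intervals gives regret $\tilde O(\sqrt{kMT/N})$ against any sequence of standalone predictors with $k$ pieces. The algorithm does not need to know $k$.

The proofs use only (2) and (3), so they also cover scores normalized by a rolling calibration window of length $W$. In that case a restart outputs $\emptyset$ for $W$ rounds and then begins at the lowest threshold, and $B$ becomes $B+W$.

## 4 Lower Bounds

In this section $\alpha=1/P$ for an integer $P\ge3$, $n=\alpha T$ is an integer, $\theta_1=1/2$ and $\gamma\le1/4$. The constructions use at most six labels and allow the algorithm to output arbitrary sets. Proofs are in Appendices A.3–A.5.

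**Theorem 3.** *For every valid algorithm:*

*(a) Some data sequence has $R([T])\ge\frac1{250}\min\{n,\sqrt{Mn/N}\}$.*

*(b) If $L=\lfloor1/(2\gamma)\rfloor$ divides $n$, some data sequence has an interval $I$ of length $L$ with $R(I)\ge L/2\ge\frac14\sqrt{|I|/\gamma}$.*

Each of the factors $\sqrt{M/N}$ and $\sqrt{1/\gamma}$ in Theorem 2 is thus necessary when the other parameters are fixed. The second evaluation is necessary too.

**Theorem 4.** *Let $N=1$ and $n\ge\max\{M,6\}$. For every valid algorithm, some data sequence has*

$$R([T])\ge\frac{M^{1/3}n^{2/3}}{1800\log_2n}-\frac1{18}.$$

*Conversely, a valid algorithm achieves $R([T])=O\big((\alpha^{-1}BM\ln M)^{1/3}T^{2/3}\big)$.*

Finally, consider the scale-free update used in GMOCP. With $g_t^m=\mathbb I\{Y_t\notin C_t^m\}-\alpha$, it reads

$$\theta_{t+1}^m=\theta_t^m+\gamma_0\,\frac{g_t^m}{\sqrt{\sum_{s\le t}(g_s^m)^2}}.\tag{8}$$

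**Theorem 5.** *Let the standalone predictors use (8) with $0<\gamma_0<1/2$. If $N\le M/4$ and $n$ is sufficiently large in terms of $P$, then for every valid algorithm some data sequence has $R([T])\ge\alpha T/512$.*

Under (1), the threshold records only the number of past errors. Under (8), it also records their order, and the proof makes this hidden information decisive. Theorem 5 assumes exact arithmetic and uses scores whose precision grows with $T$.

## 5 Conclusion

Candidate models do not have to be kept calibrated in order to compete with them. With two evaluations per round, RMOCP has no coverage deficit and matches the best standalone ACI predictor on every interval at the optimal rate, up to logarithms. One evaluation cannot achieve this.

The joint dependence on the budget and the step size is not settled. For fixed $\alpha$, the best coefficient of $\sqrt{|I|}$ lies between $\sqrt{M/N+1/\gamma}$ and $\sqrt{M/(N\gamma)}$, up to logarithms. The size guarantee holds in expectation, for data that do not react to the predictions. We have not evaluated the algorithm empirically.

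## A Proofs

### A.1 Proof of Theorem 1

We begin with a monotone coupling, of the kind used by Propp & Wilson (1996).

**Lemma 1.** *Properties (2) and (3) hold.*

**Proof.** A negative threshold always errs, and a threshold of at least one never does. Each step has magnitude at most $\gamma$, so (1) maps $\mathcal L_t$ into $\mathcal L_{t+1}$.

If $\theta<\theta'$ lie in $\mathcal L_t$, then $\theta'-\theta\ge\gamma$. Their increments differ by at most $\gamma$, so the update preserves their weak order. Every restart begins at the smallest possible threshold, which gives (2).

The sum in (3) is a difference of two thresholds divided by $\gamma$. Its magnitude is at most $(1+2\gamma)/\gamma\le B$. ∎

The segments of all deployments partition $[T]$. Within a segment, every error of the algorithm is either an error of the restart at $u_0$ or a round with $x_t(U_t)=1$. There are at most $B$ rounds of the second kind. By (3), any interval $I$ inside a segment thus has at most $\alpha|I|+2B$ errors.

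The first $D$ rounds of a segment have no errors. A prefix of length $l>D$ therefore has at most $\alpha(l-D)+2B\le\alpha l$ errors.

The interval $[1,t]$ is a disjoint union of segment prefixes. A general interval consists of one piece of a segment followed by segment prefixes. Both claims follow. ∎

### A.2 Proof of Theorem 2

The first lemma uses the specialist technique of Freund et al. (1997). No term grows with $|I|$, because sizes are known before the label and a single restart makes few additional errors.

**Lemma 2.** *Algorithm 1 satisfies $\mathbb E\sum_{t\in I}\mathrm{Len}(C_t)\le V^m(I)+A$ on every interval $I=[a,b]\subseteq[u_0,T]$.*

**Proof.** Let $\bar\omega_t$ be the normalized weights and $q_t$ the law of $U_t$. By the definition of $h_t$,

$$h_t/\lambda=-\ln\mathbb E_{\bar\omega_t}e^{-c_t/\lambda}-\ln\mathbb E_{q_t}e^{-x_t}.$$

The first term equals $\mathbb E_{q_t}c_t/\lambda+\mathrm{KL}(q_t\|\bar\omega_t)$. The second is at least $(1-e^{-1})\mathbb E_{q_t}x_t$. Hence

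$$h_t\ge\mathbb E\big[c_t(U_t)+\tfrac\lambda2x_t(U_t)\big].$$

The total weight grows by one per round, so $\omega_{b+1}(a)\le T$. By (2), $x_t(a)$ is the difference between the error indicators of two restarts, so (3) gives $\sum_{t\in I}x_t(a)\le2B$. Taking the logarithm of $\omega_{b+1}(a)$ yields

$$\sum_{t\in I}h_t\le V^m(I)+\lambda(2B+\ln T).$$

At most $2+B^{-1}\sum_{t\in I}x_t(U_t)$ segments meet $I$, and each adds at most $D$ to the size. Since $D/B\le3/\alpha=\lambda/2$, the expected size is at most $\sum_{t\in I}h_t+2D\le V^m(I)+A$. ∎

Let $a_J$ be the model held when node $J$ is visited. For visited nodes, define

$$y^m(J)=z^m(J)+\mathbb I\{J\text{ is marked}\}\big(Z^m(J)-z^m(J)\big).$$

Fix a node $I\subseteq[T]$. Below, $\sum_J$ runs over the visited nodes contained in $I$. If $I$ is visited, (4) gives $\sum_Jy^m(J)=Z^m(I)$.

**Lemma 3.** *Condition on all marks, audit sets and held experts, and suppose that $I$ is visited. Let $\Sigma$ count the changes of expert made at nodes contained in $I$. Then*

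$$\frac1A\,\mathbb E\sum_{t\in I}\mathrm{Len}(C_t)\le\sum_Jy^{a_J}(J)+1+K\Sigma.$$

**Proof.** The conditioning is independent of the randomness used to draw the $U_t$, so Lemma 2 applies. If $m$ is deployed throughout a node $J$, the expected size on $J$ is at most $A(Z^m(J)+1)$. Indeed, Lemma 2 bounds it by $V^m(J)+A$, and induction bounds it by $A(Z^m(J')+Z^m(J'')+2)$.

Call a visited node *broken* if the expert changes between its visit and its last round. Marked nodes are unbroken, and ancestors of broken nodes are broken. The maximal unbroken nodes in $I$ therefore partition $I$, and their number is one more than the number of broken nodes in $I$. Each change breaks at most $K$ nodes.

Sum the preceding bound over this partition. For each part $J$, the quantity $Z^{a_J}(J)$ is the sum of the $y$-terms of its visited nodes. The remaining $y$-terms are nonnegative. ∎

Write $\mathbb E_J$ for expectation given the marks and audit sets that precede the visit to $J$. The distribution $p_J$ used at $J$ is determined by these. From (4) and (5),

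$$\mathbb E_J\hat z_J^m=\mathbb E_Jy^m(J)\le2,\qquad0\le\hat z_J^m\le\frac{2n_J}\rho,\qquad\mathbb E_J(\hat z_J^m)^2\le\frac{4n_J}\rho.\tag{9}$$

The last two terms of (6) sum to at most three. Therefore

$$0\le\eta_i\ell_i\le\tfrac12,\qquad\mathbb E_J\ell_i\le5,\qquad\mathbb E_J\ell_i^2\le26\,n_J/\rho.\tag{10}$$

Let $d=M(K+1)$ be the number of experts. The multiplicative part of (7) preserves the total weight, and there are at most $2^{K+1}\le2T$ updates. The total weight thus stays in $[d,2d]$, and every weight is at least $T^{-3}$.

**Lemma 4.** *Let $\tau_J$ be the total variation distance between $p_J$ and its update, and let $\mu_J$ be the value of $\mu$ at $J$. Then*

$$\mathbb E_J\big[\langle p_J,y(J)\rangle+K\tau_J\big]\le\mathbb E_J\mu_J+KT^{-2},$$

*where expert $(m,k)$ has coordinate $y^m(J)$.*

**Proof.** Put $\bar\eta=\sum_ip_i\eta_i$. For $x\ge0$ we have $(x-1/(4\eta))_+\le\min\{x,\eta x^2\}$. By (9), the second term of (6) therefore covers the expected amount lost by clipping, and

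$$\mathbb E_J\mu_J\ge\mathbb E_J\langle p_J,y(J)\rangle+10K\bar\eta.$$

Next, $T^{-3}\sum_i\eta_i/\sum_i\eta_iw_i\le T^{-3}2^K\le T^{-2}$. The updated probabilities thus satisfy

$$p_i'\ge\frac{p_i(1-\eta_i\ell_i)}{1+\bar\eta\mu_J+T^{-2}}\ge p_i\big(1-\eta_i\ell_i-\bar\eta\mu_J-T^{-2}\big).$$

Summing $(p_i-p_i')_+$ and using (10) gives $\mathbb E_J\tau_J\le10\bar\eta+T^{-2}$. ∎

**Bound on a node.** Put $H=\ln(2dT^3)$ and $E_I=\sqrt{Kn_IH/\rho}$. We claim that, for every $m$,

$$\mathbb E\sum_{t\in I}\mathrm{Len}(C_t)\le V^m(I)+138\,AE_I.\tag{11}$$

If $n_I\le144KH/\rho$, then $n_I\le12E_I$ and (11) is immediate. Assume otherwise.

The node $I$ is unvisited only if a strict ancestor is marked. This has probability at most $\sum_{j\ge1}(2^jn_I)^{-1}=1/n_I$, and so contributes at most $A$ to the expected size.

Now condition on $I$ being visited. Given all marks and audit sets, the expert held at $J$ has law $p_J$ and changes with probability $\tau_J$. There are fewer than $2n_I$ nodes in $I$, so Lemmas 3 and 4 give

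$$\frac1A\,\mathbb E\sum_{t\in I}\mathrm{Len}(C_t)\le3+\mathbb E\sum_J\mu_J.\tag{12}$$

Fix an expert $i=(m,k)$ with rate $\eta$, and write $\ell_{J,i}$ for its loss at $J$. Its log-weight increases by at most $H$ over the updates in $I$. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$,

$$\sum_J\mu_J\le\sum_J\ell_{J,i}+\frac H\eta+\eta\sum_J\big(\mu_J^2+\ell_{J,i}^2\big).$$

By Jensen's inequality and (10), $\mathbb E_J(\mu_J^2+\ell_{J,i}^2)\le52n_J/\rho$. By (6) and (9),

$$\mathbb E_J\ell_{J,i}\le\mathbb E_Jy^m(J)+\eta(4n_J/\rho+10K).$$

Using $\sum_Jn_J\le2Kn_I$, we obtain

$$\mathbb E\sum_J\mu_J\le Z^m(I)+\frac H\eta+\frac{132\,\eta Kn_I}\rho.$$

Our assumption on $n_I$ places $\eta^*=\sqrt{\rho H/(Kn_I)}$ between $1/n_I$ and $1/(12K)$. Some available rate therefore lies in $[\eta^*/2,\eta^*]$. For that rate, the right side is at most $Z^m(I)+134E_I$. Together with (4), (12) and $E_I\ge1$, this proves (11).

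**General intervals.** Any interval $I$ consists of at most two partial blocks and a collection of disjoint nodes, with at most two nodes of each length. Each partial block contributes at most $\min\{A,|I|\}\le\sqrt{A|I|}$.

Apply (11) to the nodes with a common $m$, and bound each $V^m$ by the standalone size using (2). Summing the geometric series gives $R(I)=O(\sqrt{A|I|KH/\rho})$. Finally, $K,H=O(\ln(MT))$ and $1/\rho\le2M/N$. ∎

### A.3 Proof of Theorem 3

We first set up conventions for all the lower bounds. The data are drawn at random before play, so a bound on the average regret yields a fixed sequence with the same bound. The algorithm's *view* consists of its observations and its random seed.

Let $\phi_t(C)=\mathrm{Len}(C)+\mathbb I\{Y_t\notin C\}$. If the algorithm is valid and standalone predictor $m$ makes at least $n$ errors, then

$$R([T])\ge\mathbb E\sum_{t\le T}\big(\phi_t(C_t)-\phi_t(C_t^m)\big).\tag{13}$$

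A model is *blank with bit $e\in\{0,1\}$* if it gives every label the score $e$. With a threshold in $(0,1)$, its error indicator is then $e$ and $\phi_t(C_t^m)=1$. When all models are blank, the label is drawn uniformly and independently. Every set then has expected $\phi_t$ equal to one, so such rounds contribute zero to (13).

Except in part (b), time is divided into $n$ periods of $P$ rounds. Models are blank with bit 0 unless stated otherwise.

**(a)** Let $\mathcal Y=\{\pm1\}$. In the first round of period $j$, each model $m$ gives score 0 to an independent uniform sign $v_j^m$ and score 1 to the other sign. In the second round it is blank, with bit one minus its first-round error. Each model errs once per period, and its threshold stays within $\gamma$ of $1/2$.

Under the law $\mathbb P_m$, the first-round label $Y$ has conditional mean $\varepsilon v_j^m$, where $\varepsilon=\frac1{20}\min\{1,\sqrt{M/(Nn)}\}$. Under $\mathbb P_0$ it is uniform.

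For the algorithm's set $C$ in that round, put $f_j=\mathbb I\{1\in C\}-\mathbb I\{-1\in C\}$, so that $\phi(C)=1-f_jY/2$. Let $G_j^m$ be the conditional mean of $f_jv_j^m$ given the view before period $j$. This is the same function of the view under every law. Bessel's inequality gives $\sum_m(G_j^m)^2\le1$, so $\frac1M\sum_mG_j^m\le M^{-1/2}$. By (13), the average regret under $\mathbb P_m$ is at least $\frac\varepsilon2\sum_j(1-\mathbb E_mG_j^m)$.

The algorithm learns $Yv_j^m$ only by evaluating $m$ in one of the first two rounds of period $j$. Let $Q_m$ count such periods, so that $\sum_mQ_m\le2Nn$. By the chain rule, the divergence of the view under $\mathbb P_0$ from the view under $\mathbb P_m$ is

$$-\tfrac12\ln(1-\varepsilon^2)\,\mathbb E_0Q_m\le\varepsilon^2\,\mathbb E_0Q_m.$$

By the inequalities of Pinsker and Jensen, the total variation distance, averaged over $m$, is at most $\varepsilon\sqrt{Nn/M}\le1/20$. The average regret is therefore at least $\frac{\varepsilon n}2(1-2^{-1/2}-\frac1{10})$, which proves (a).

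**(b)** Make all models blank and use cycles of $PL$ rounds. Model 1 has bit 1 in the first $L$ rounds of each cycle, and model 2 has bit 1 in the next $L$ rounds. All other bits are 0. The thresholds of these two models remain in $(0,1)$.

These windows of length $L$ contain $2n$ rounds in total, and on each window one standalone predictor has size zero. Labels are uniform, so $\mathbb E\,\mathrm{Len}(C_t)=1-\mathbb E\,err_t$. A valid algorithm thus has total expected size at least $n$ on the $2n/L$ windows, and at least $L/2$ on one of them. Finally, $L\ge1/(4\gamma)$. ∎

### A.4 Proof of Theorem 4

We use Theorem 2 of Dekel et al. (2014), in its form for randomized players. For $n\ge\max\{M,6\}$ and any player with bandit feedback, there are fixed losses $L_j(m)\in[0,1]$ for which its actions $a_j$ satisfy

$$\mathbb E\sum_{j\le n}\big(L_j(a_j)+\mathbb I\{a_j\ne a_{j-1}\}\big)-\min_m\sum_{j\le n}L_j(m)\ge\frac{M^{1/3}n^{2/3}}{100\log_2n}.\tag{14}$$

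Here the first action counts as a switch.

**Construction.** Let $\mathcal Y=\mathbb Z_6$, and draw independent bits $\xi_j^m$ with means $L_j(m)/3$. The first round of period $j$ is a *test*. Let $e_j^m$ be the standalone error of model $m$ in that round, with $e_0^m=0$. In the second round, model $m$ is blank with bit $1-e_{j-1}^m$.

Before test $j$, model $m$ has made $j-1+e_{j-1}^m$ errors. Its threshold is then $1/2+\gamma\sigma$, where $\sigma=e_{j-1}^m$. All thresholds remain in $(0,1)$, and every model makes at least $n$ errors.

At a test, each model divides the positions $0,\dots,5$ into three consecutive groups. With $\xi=\xi_j^m$, they are:

| Group | Number of positions | Score | Total probability |
|---|---|---|---|
| low | $1+\xi$ | $0$ | $(3-\sigma)/6$ |
| middle | $1$ | $(1+\gamma)/2$ | $2\sigma/6$ |
| high | $4-\xi$ | $1$ | $(3-\sigma)/6$ |

Independently for each model, draw a position $U^m$ with these probabilities, uniformly within groups. Draw the label $Y$ uniformly and independently, and let model $m$ place label $Y-U^m+r$ at position $r$. The offset $Y-U^m$ is uniform and independent of $U^m$ and of the past. In particular, the scores do not reveal $\sigma$.

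**Cost of a test.** We may assume that the algorithm evaluates exactly one model $a_j$ at test $j$. Condition on the past and on that model's scores. Including a label changes the expected $\phi$ by $1/6$ minus the label's probability. Low labels have probability at least $1/6$, and high labels at most $1/6$. The standalone set is therefore optimal, with expected $\phi$ equal to

$$\frac{1+\xi+\sigma}6+\frac{3-\sigma}6=\frac{4+\xi}6.$$

Disagreeing with it on the middle label costs a further $1/6$.

Suppose that $j\ge2$ and $a_j=m\ne a_{j-1}$. The bit $e_{j-1}^m$ has not yet affected the view. Even given $e_{j-2}^m$, it equals 1 with probability $1/2$ or $1/3$. The algorithm therefore disagrees on the middle label with probability at least $1/3$. By (13), for every $m^*$ the average regret is at least

$$\frac1{18}\,\mathbb E\Big[\sum_j\big(L_j(a_j)-L_j(m^*)\big)+\sum_{j\ge2}\mathbb I\{a_j\ne a_{j-1}\}\Big].$$

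The joint law of the bits $e_j^m$ does not depend on the losses. A bandit player can thus simulate the entire view from the values $L_j(a_j)$. Applying (14) to this player proves the lower bound.

**Upper bound.** We use mini-batching (Arora et al., 2012). For each batch $J$ of $l$ rounds, choose a model $m$ by Exp3 and run its restart at $\min J$. Output $\mathcal Y$ in the first $D$ rounds and the restart's sets afterwards. Validity follows as in Theorem 1.

Give Exp3 the loss $V^m(J)/l\in[0,1]$. Over $k$ batches its expected regret is $O(\sqrt{kM\ln M})$ (Auer et al., 2002). By (2),

$$R([T])=O\big(\sqrt{lTM\ln M}+DT/l\big).$$

Take $l=\lceil(D^2T/(M\ln M))^{1/3}\rceil$. If the cube root lies outside $[1,T]$, the claim already follows from $R([T])\le T$. ∎

### A.5 Proof of Theorem 5

**Storing bits in the threshold.** Every model will err exactly once per period. By default, the error is caused by a blank with bit 1 in the first round. In a *key period*, each model instead receives an independent fair bit, its key. Key 1 places this blank in the first round, and key 0 places it in the second.

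The first period is not a key period. The effective step sizes in (8) are then nonincreasing and start at $\gamma_0/(1-\alpha)$. All partial sums of $g_t^m$ have magnitude at most $1-\alpha$. Summation by parts shows that every threshold stays within $\gamma_0$ of $1/2$, and hence in $(0,1)$.

Put $q=P(P-1)$. After $j$ periods, $P^2\sum_s(g_s^m)^2=jq$ regardless of the keys. Changing the key of period $j+1$ from 0 to 1 therefore shifts the thresholds of all later periods by

$$\delta_j=\gamma_0\left(\frac1{\sqrt{jq+1}}+\frac{P-1}{\sqrt{jq+(P-1)^2}}-\frac P{\sqrt{jq+(P-1)^2+1}}\right).$$

Let $\mathcal J$ be the set of integers $j\in(n/4,n/2)$ for which $jq+1$ is squarefree. Period $j+1$ is a key period exactly when $j\in\mathcal J$. Each prime $p\le\sqrt{nq}$ excludes at most $n/(4p^2)+1$ values of $j$, and $\sum_pp^{-2}<0.46$. Hence $r=|\mathcal J|\ge n/8$ for large $n$.

The radicands appearing in $(\delta_j)_{j\in\mathcal J}$ are distinct, and any two have ratio less than four. No other radicand can therefore have squarefree part $jq+1$. Square roots of distinct squarefree integers are linearly independent over $\mathbb Q$ (Besicovitch, 1940), so the $\delta_j$ are linearly independent too. The $2^r$ key vectors of a model thus give distinct thresholds in every round after the key periods.

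**Testing the bits.** Let $\mathcal Y=\{0,1,2,3\}$, and choose $m^*$ uniformly and independently. The second round of each of the last $r$ periods is a test. For large $n$, all tests come after all key periods.

At test $i$, consider the key vectors consistent with the earlier outcomes $\sigma_1,\dots,\sigma_{i-1}$. Choose a cut $\kappa_i\in(0,1)$ that splits their current thresholds into equal halves, and define $\sigma_i=\mathbb I\{\theta_t^{m^*}\ge\kappa_i\}$. The $r$ outcomes determine the key vector of $m^*$, and conversely.

In this round, model $m^*$ gives the four labels the scores $(0,\kappa_i,1,1)$. The label is 0 if $\sigma_i=0$, and is uniform on $\{0,1\}$ otherwise. The standalone set of $m^*$ covers the label and minimizes the expected $\phi$ given $\sigma_i$. Disagreeing with it on label 1 costs $1/4$.

Let $\mathcal F$ consist of $m^*$ and the view at the end of the key periods. The algorithm sees at most $2N$ keys per period, and unseen keys remain independent and fair. The conditional entropy in bits therefore satisfies

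$$\mathsf H(\sigma_1,\dots,\sigma_r\mid\mathcal F)\ge r(1-2N/M)\ge r/2.$$

Everything observed before the prediction at test $i$ is a function of $\mathcal F$, the earlier outcomes and independent noise. Let $\beta_i$ be the smaller of the two conditional probabilities of $\sigma_i$ given $\mathcal F$ and the earlier outcomes. The algorithm disagrees on label 1 with probability at least $\mathbb E\beta_i$.

The binary entropy of $\beta$ is at most $2\sqrt\beta$. The chain rule and the Cauchy–Schwarz inequality give

$$\frac r2\le2\sum_i\mathbb E\sqrt{\beta_i}\le2\Big(r\sum_i\mathbb E\beta_i\Big)^{1/2},$$

so $\sum_i\mathbb E\beta_i\ge r/16$. By (13), the average regret is at least $r/64\ge\alpha T/512$. ∎
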